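\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Exp}{\mathtt{Exp}}
\newcommand{\One}{\textnormal{\textsc{OneShot}}}
\newcommand{\Kru}{\textnormal{\textsc{Kruskal}}}
\newcommand{\Prim}{\textnormal{\textsc{Prim}}}

\title{Fresh Private Spanning Trees\\ in Time Independent of the Number of Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard algorithms for a minimum spanning tree (MST) under edge-weight differential privacy add noise to all $m$ weights, either once or again in each greedy step. Pagh and Retschmeier showed that a single noisy step of the Prim--Jarn\'ik algorithm can be simulated without visiting most edges. We ask whether the same is true of an entire run, and show that it is. We maintain an $n$-vertex graph under edge updates in amortized time $\bO(\log^6 n)$ so that the MST under freshly drawn noise can be sampled in expected time $\bO(n\log^2 n)$. The noisy Prim--Jarn\'ik algorithm can be sampled in time $n\log^{\bO(1)}n$ after near-linear preprocessing, and in time $n^{1+o(1)}$ in a dynamic graph. The samples are exact, so all privacy and utility guarantees carry over. The data structures depend only on the order of the weights. Hence the range of the weights is unrestricted, and the noise distribution and privacy parameter can be chosen at query time. For some implicitly given dense graphs, including $\ell_1$ distances in fixed dimension and sparse count matrices, even the first tree takes time nearly linear in the size of the description.
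\end{abstract}

\section{Introduction}

Private minimum spanning trees are used in clustering \cite{pinot} and in the generation of synthetic data \cite{mms}. The input is a simple connected graph $G=(V,E)$ with $n$ vertices, $m$ edges and weights $w\in\R^E$. The topology is public and the weights are sensitive. Under the $\ell_\infty$ relation, two inputs are neighbors if no weight differs by more than $\Delta_\infty$. The error of a released tree is its weight minus that of an MST.

Pagh and Retschmeier \cite{pr} study the Prim--Jarn\'ik algorithm with {\tt Report-Noisy-Max} ({\tt RNM}) in each step. They observe that almost all of the noise in one call to {\tt RNM} has no effect and need not be drawn. Their priority queue selects among $\Theta(n^2)$ cut edges in time $\bO(\sqrt n\log n)$ for a fixed privacy parameter. Still, every edge enters and leaves the queue, so each tree costs $\Omega(m)$ time although it has only $n-1$ edges. This suggests a question.

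\begin{quote}
\emph{Can the whole noisy tree be drawn, with fresh noise and exactly the right distribution, in time close to its own size?}
\end{quote}

An explicit input has to be read once, but the cost per tree matters in several situations. A graph may change a little between two releases. Private selection from private candidates \cite{lt,ps} runs a mechanism many times, releases the best result, and pays far less privacy than composition would charge. Finally, the graph may be implicit. If the weights are counts and most of them are zero, the zeros need noise too, so $m=\binom n2$ is much larger than the data.

\subsection{Previous Work}

Table~\ref{tab} summarizes the running times. We keep the two categories used in \cite{pr}.

\begin{itemize}
\item \emph{Post-processing} algorithms perturb each weight once and return the MST of the result. We call this mechanism \One. Sealfon \cite{sealfon} analyzed it with Laplace noise, and its error is optimal in the worst case for $\ell_1$ neighbors \cite{ht,ipr}. Pagh, Retschmeier, Wu and Zhang \cite{prwz} proved that suitable noise makes it optimal for $\ell_\infty$ neighbors under approximate privacy, provided that only the tree is released. This settled the time needed for one release from an explicit input.
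\item \emph{In-place} algorithms draw new noise in each greedy step. They are based on the Prim--Jarn\'ik algorithm \cite{pinot,pr} or on Kruskal's algorithm \cite{mms}. We call these mechanisms \Prim{} and \Kru.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Mechanism & Noise & Reference & Preparation & Time per tree\\
\midrule
\One & any & \cite{sealfon,prwz} & none & $\bO(m)$\\
\Prim & exponential & \cite{pr} & sorted edges & $\bO(m+n^{3/2}\log(n)/\sqrt\rho)$\\
\midrule
\One & any & \textbf{New} & $\bO(\log^6 n)$ per update & $\bO(n\log^2 n)$\\
\Kru & any & \textbf{New} & $\bO(\log^6 n)$ per update & $\bO(n\log^4 n)$\\
\Prim & any & \textbf{New} & $n^{o(1)}$ per update & $n^{1+o(1)}$\\
\Prim & any & \textbf{New} & $\bO(m\log^3 n)$ once & $\bO(n\log^7 n)$\\
\bottomrule
\end{tabular}
\caption{Time to draw one tree with fresh noise. ``Any'' refers to Definition~\ref{def:noise}, and $\rho$ is the zCDP parameter.}
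\label{tab}
\end{table}

The closest result we know is due to Anari, Liu and Vuong \cite{alv}. After near-linear preprocessing, they sample a tree with probability proportional to the product of its edge weights in time $n\log^{\bO(1)}n$. This is the distribution of the exponential mechanism over all trees \cite{ht}, which differs from the three above. Their sampler is approximate in total variation, and it is prepared for one graph at one temperature. We know of no earlier sampler for \One, \Kru{} or \Prim{} that takes $o(m)$ time on general graphs.

We borrow several ideas from graph sparsification. That a random sample makes most edges irrelevant to the MST goes back to Karger, Klein and Tarjan \cite{kkt}; see also \cite{gv}. Grading edges by the sampling rate at which their endpoints stay connected, or stay close, is an idea from \cite{bk,kp}. Abraham et al.\ \cite{adkkp} maintain sparsifiers by alternately peeling off forests or spanners and subsampling. Such a structure holds one random sample and gives approximate answers, while we need a new sample for every query and an exact answer.

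\subsection{Our Contributions}

Our results hold for every \emph{noise law} in the sense of Definition~\ref{def:noise}. This covers Laplace, Gaussian, exponential and Gumbel noise of any scale, and the discretized {\tt RNM} of \cite{pr}.

\begin{theorem}\label{thm:main}
Consider a weighted graph on $n$ vertices that starts empty and undergoes edge insertions, deletions and weight changes. A query, allowed whenever the graph is connected, names a noise law and, for \Prim, a start vertex.
\begin{enumerate}
\item With amortized update time $\bO(\log^6 n)$, one can sample \One{} in expected time $\bO(n\log^2 n)$ and \Kru{} in expected time $\bO(n\log^4 n)$.
\item For a fixed graph, after expected preprocessing time $\bO(m\log^3 n)$, one can sample \Prim{} in expected time $\bO(n\log^7 n)$.
\item With amortized update time $n^{o(1)}$, one can sample \Prim{} in expected time $n^{1+o(1)}$.
\end{enumerate}
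Conditioned on all earlier answers, each answer has exactly the distribution of the mechanism on the current graph. Updates and queries may depend on earlier answers.
\end{theorem}

The query times are optimal up to the logarithmic or subpolynomial factors, because the output has $n-1$ edges. For zero-concentrated differential privacy (zCDP) \cite{bs16} we obtain the following, with the same error as in \cite{pr}.

\begin{corollary}\label{cor:dp}
Given $\rho$ and $\Delta_\infty$ at query time, the first structure releases a $\rho$-zCDP spanning tree in expected time $\bO(n\log^2 n)$. With probability at least $1-1/n$ its error is $\bO(n^{3/2}\log(n)\Delta_\infty/\sqrt\rho)$.
\end{corollary}

An \emph{additive biclique} is a complete bipartite graph on disjoint sets $P,Q$ with weights $w_{uv}=\alpha_u+\beta_v$. Its \emph{size} is $|P|+|Q|$.

\begin{theorem}\label{thm:implicit}
If $G$ is given as an edge-disjoint union of additive bicliques of total size $L$, each of the three mechanisms can be sampled exactly in total expected time $L\log^{\bO(1)}n$. In particular, the total time is
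\begin{enumerate}
\item $n\log^{d+\bO(1)}n$ for the $\ell_1$ distances among $n$ points of $\R^d$, with $d$ fixed;
\item $(n+m')\log^{\bO(1)}n$ for a complete graph in which all but $m'$ weights equal a default value.
\end{enumerate}
\end{theorem}

\paragraph{Technical Overview}
The queue of \cite{pr} uses the exact number of cut edges of each rounded weight. Such counts are unlikely to be available quickly. Three cut sizes tell whether two disjoint vertex sets are adjacent, so the OMv conjecture \cite{omv} rules out computing the sizes of arbitrary cuts in time $n^{2-\Omega(1)}$, even after polynomial preprocessing. We therefore sample from each cut without learning its size.

First we replace all the noise that an edge ever receives by one exponential variable, its \emph{clock}. An edge uses up part of its clock in each step in which it competes, and it wins when the clock runs out. An edge that is bypassed by a short path of lighter edges with small clocks can use up very little, whatever the noise law. We sort the edges into layers by how likely such a path is. Only about $n$ edges, up to logarithmic factors, then have a clock small enough to matter, and we find them by geometric jumps through the layers.

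Three difficulties remain. Updating even these clocks in each step would take quadratic time, so we replace each clock by a short counter of Poisson ticks and generate the ticks lazily. The ignored edges do occasionally win, so we check the result against a sparse certificate and, if the check fails, finish the \emph{same} random experiment slowly. Finally, the layers must survive updates. We obtain them from a tree that stores a sparse subgraph at each node and splits the other edges at random among the children. When these subgraphs are minimum spanning forests, an update follows a single path of the tree.

\paragraph{Limitations and Broader Impact}
The results are asymptotic and we report no experiments. The logarithmic factors for \Prim{} are large. A single release from an explicit graph does not become faster, and changing all weights counts as $m$ updates. Each release consumes privacy budget as usual. We assume exact real arithmetic, and the internal state and running time must stay hidden from the observer.

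\section{Preliminaries}

We use a real RAM that computes $\exp$, $\ln$ and floors and draws uniform reals in constant time. We write $\Exp(K)$ for the exponential distribution of rate $K$.

\begin{definition}[Noise law]\label{def:noise}
A noise law is a function $\phi:\R\times(0,\infty)\to\R$ that is nondecreasing in its first argument, and continuous and strictly increasing in its second. A noisy copy of the weight $w$ is $\phi(w,X)$ with $X\sim\Exp(1)$. The \emph{hazard} is
\[
H(w,\theta)=\sup\bigl(\{0\}\cup\{x>0:\phi(w,x)\le\theta\}\bigr)\in[0,\infty].
\]
We assume that $\phi$ and $H$ can be evaluated in constant time.
\end{definition}

The hazard is nonincreasing in $w$, and continuous and nondecreasing in $\theta$. For $x>0$,
\begin{equation}\label{eq:inv}
\phi(w,x)\le\theta\iff x\le H(w,\theta),\qquad\text{and}\qquad H(w,\phi(w,x))=x.
\end{equation}
Additive noise with a continuous distribution function $\Phi$, strictly increasing on an interval of full measure, is the law $\phi(w,x)=w+\Phi^{-1}(1-e^{-x})$. Written as a minimization, the discretized {\tt RNM} of \cite{pr} is $\phi(w,x)=\Delta_\infty\lceil w/\Delta_\infty\rceil+\lambda^{-1}\ln(1-e^{-x})$. Ties between noisy weights have probability zero and are ignored.

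\paragraph{The Three Mechanisms}
\One{} returns the MST for independent noisy copies of the weights. The in-place mechanisms take $n-1$ steps. In step $t$ they draw new noisy copies for all edges of a \emph{pool} and select the edge $e_t$ with the smallest copy, whose value we call $\theta_t$. For \Prim{} the pool consists of the edges leaving the component of the start vertex in $(V,\{e_1,\dots,e_{t-1}\})$. For \Kru{} it consists of all edges between different components. The sequence $(e_t,\theta_t)_{t<n}$ is the \emph{transcript}.

\begin{definition}[Detours and skeletons]
An \emph{$\ell$-detour} for $e=uv$ is a $u$--$v$ path of at most $\ell$ edges that avoids $e$ and has no edge heavier than $e$. An \emph{$\ell$-skeleton} of $F\subseteq E$ is a set $C\subseteq F$ that contains an $\ell$-detour for each edge of $F\setminus C$.
\end{definition}

\begin{lemma}\label{lem:skel}
An $\ell$-skeleton of $F$ with at most $s$ edges can be
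\begin{enumerate}
\item[(a)] maintained under insertions and deletions in amortized time $\bO(\log^4 n)$, for $\ell=s=n$;
\item[(b)] computed in expected time $\bO(|F|\log n)$, for $\ell=\bO(\log n)$ and $s=\bO(n\log n)$;
\item[(c)] maintained under insertions and deletions in amortized time $n^{o(1)}$, for $\ell=n^{o(1)}$ and $s=n^{1+o(1)}$.
\end{enumerate}
The algorithms in (a) and (c) are deterministic and start from $F=\emptyset$.
\end{lemma}

\begin{proof}
For (a), take the minimum spanning forest, with ties broken in a fixed order, and maintain it as in \cite{hdt}. Isolated vertices need not be stored if we rebuild whenever the number of vertices in use doubles. For (b), Baswana and Sen \cite{bsen} compute in expected time $\bO(k|F|)$ a subgraph of expected size $\bO(kn^{1+1/k})$ in which each omitted edge is bypassed by at most $2k-1$ edges, none heavier than itself. Take $k=\lceil\log_2n\rceil$ and repeat until the size is at most twice the bound. Part (c) is proved in Appendix~\ref{apx:skel}.
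\end{proof}

We also use two elementary facts.

\begin{fact}\label{fact:cond}
If $b_1\ge\dots\ge b_M\ge0$, then $\sum_j b_j\le\sum_{2^r\le M}2^rb_{2^r}\le2\sum_jb_j$.
\end{fact}

\begin{fact}\label{fact:girth}
A graph with $k$ vertices and more than $2k$ edges has a cycle of length at most $2\log_2k$.
\end{fact}

The first is Cauchy condensation. For the second, pass to a subgraph of minimum degree $3$. Without such a cycle, a ball of radius $r=\lfloor\log_2k\rfloor$ in it would contain at least $3\cdot2^r-2>k$ vertices.

\section{Simulating the Noise on Few Edges}

\subsection{One Clock per Edge}

Give each edge a clock $X_e\sim\Exp(1)$, independently. The \emph{clocked run} of an in-place mechanism is the following deterministic procedure. Start with $\Lambda_e=0$ for all $e$. In step $t$, give each pool edge the score $\phi(w_e,X_e-\Lambda_e)$. Let $e_t$ be the edge with the smallest score and $\theta_t$ that score. Then add $H(w_e,\theta_t)$ to $\Lambda_e$ for each pool edge. This reuse of exponential thresholds is familiar from Sellke's construction of epidemics \cite{sellke}.

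\begin{lemma}\label{lem:clock}
The transcript of the clocked run is distributed as that of the mechanism. At the end $\Lambda_e\le X_e$ for all $e$, with equality exactly for the selected edges.
\end{lemma}

\begin{proof}
We claim that, given the first $t-1$ entries of the transcript, the residuals $X_e-\Lambda_e$ of the unselected edges are independent $\Exp(1)$ variables. This holds for $t=1$. If it holds for $t$, then step $t$ compares fresh noisy copies, as required. By \eqref{eq:inv}, learning $(e_t,\theta_t)$ tells us about each other pool edge only that its residual exceeds $H(w_e,\theta_t)$. It tells us nothing about edges outside the pool. Memorylessness gives the claim for $t+1$. Again by \eqref{eq:inv}, the winner's residual drops to zero, and the winner never returns to the pool.
\end{proof}

Any transcript determines, for \emph{every} edge $e$ of $G$, the interval $I_e$ of steps in which $e$ satisfies the pool condition. It therefore determines the \emph{exposure}
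\[
\Lambda_e=\sum_{t\in I_e}H(w_e,\theta_t).
\]
For a clocked run on $G$ this is the final value of the variable above. We will also use it for transcripts computed on a spanning subgraph. From now on, let $\kappa=\ell$ for \Prim{} and $\kappa=1$ for \Kru.

\begin{lemma}\label{lem:detour}
For every transcript and every $\ell$-detour $P$ for $e$, we have $\Lambda_e\le\kappa\max_{g\in P}\Lambda_g$.
\end{lemma}

\begin{proof}
Each $g\in P$ has $H(w_g,\cdot)\ge H(w_e,\cdot)$. For \Prim, whenever $e$ crosses the cut, some edge of $P$ does too. Hence $\Lambda_e\le\sum_{g\in P}\Lambda_g$. For \Kru, some $g\in P$ joins different components in the last step of $I_e$. It does so in all earlier steps too, so $I_e\subseteq I_g$.
\end{proof}

\subsection{Layerings}

Fix $\ell$. Call $e$ \emph{$p$-covered} if a random set, containing each edge independently with probability $p$, contains an $\ell$-detour for $e$ with probability at least $1/16$.

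\begin{definition}[Layering]
A layering is a partition of $E$ into nonempty layers $E_i$. Each layer comes with constant-time access to its edges by index, a \emph{rate} $p_i\ge1/n$, and an $\ell$-skeleton $C_i$ of $E_i$. A layer is \emph{deep} if $p_i\le1/2$. The layering is \emph{valid} if every edge of every deep layer $E_i$ is $p_i$-covered. Its \emph{cost} is
\[
Z=n+\sum_i\bigl(p_i|E_i|+|C_i|\bigr).
\]
\end{definition}

The rest of this section proves the following statement.

\begin{proposition}\label{prop:sample}
Given any layering, valid or not, each of the three mechanisms can be sampled exactly. If the layering is valid, the expected time is $\bO(Z\log n)$ for \One{} and $\bO(\kappa^2Z\log^3n)$ for \Kru{} and \Prim. If it is not, the expected time grows by $\bO(n^3)$.
\end{proposition}

Put $\Gamma=\lceil80\ln n\rceil$ and $a_i=2\Gamma p_i$. Call the clocks \emph{good} if every edge of every deep layer $E_i$ has an $\ell$-detour on which all clocks are at most $a_i$.

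\begin{lemma}\label{lem:good}
For a valid layering, the clocks are good with probability at least $1-n^{-3}$.
\end{lemma}

\begin{proof}
Regard each clock as the first point of a Poisson process of rate $1$. Fix $e$ in a deep layer $E_i$, and cut $(0,a_i]$ into $\Gamma$ windows of length $2p_i$. An edge has a point in a given window with probability $1-e^{-2p_i}\ge p_i$, independently over edges and windows. So each window supplies a detour for $e$ with probability at least $1/16$. All windows fail with probability at most $(15/16)^\Gamma\le n^{-5}$. Take a union bound over $e$.
\end{proof}

\subsection{Simulating Post-processing}

Call an edge of $E_i$ \emph{asleep} if $E_i$ is deep and $X_e>a_i$, and \emph{awake} otherwise. It is awake with probability at most $a_i$, since $a_i\ge1$ for layers that are not deep. Thus $\bO(Z\log n)$ edges are awake in expectation. We list them by making geometrically distributed jumps through each layer, and draw their clocks from the conditional distribution.

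Next we compute the MST $T$ of the awake edges under the noisy weights $\phi(w_e,X_e)$. We return $T$ if it spans $V$ and passes the following test:
\begin{quote}
for each deep layer and each $f\in C_i$, all noisy weights on the path of $T$ between the endpoints of $f$ are at most $\phi(w_f,a_i)$.
\end{quote}
Otherwise we keep the clocks already drawn, give each asleep edge of $E_i$ the clock $a_i+\Exp(1)$, and return the noisy MST of all edges.

\begin{proof}[Proof of Proposition~\ref{prop:sample} for \One]
\textbf{Distribution.} It suffices to show that a tree passing the test is the noisy MST of $G$, whatever the remaining clocks are. An asleep edge $e\in E_i$ lies in $C_i$ or has a detour in $C_i$. By the test, $T$ joins its endpoints using noisy weights at most $\phi(w_e,a_i)<\phi(w_e,X_e)$. The cycle property excludes $e$ from the noisy MST.

\textbf{Running Time.} Computing $T$ with a Fibonacci heap and answering the path-maximum queries takes expected time $\bO(Z\log n)$. Suppose that the clocks are good. Then the noisy MST of $G$ joins the endpoints of each $e$ in a deep layer $E_i$ using noisy weights at most $\phi(w_e,a_i)$. So it contains no asleep edge, equals $T$, and passes the test. The slow branch costs $\bO(n^2)$, and Lemma~\ref{lem:good} bounds its probability.
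\end{proof}

\subsection{A Priority Queue for Arbitrary Noise}

Consider a pool in which each edge $e$ has an integer multiplicity $1\le K_e\le n$ and a positive integer counter $c_e\le\Gamma$. A \emph{step} is the following experiment. Each pool edge receives an independent Poisson process of rate $K_e$ on $(0,\infty)$. A point $x$ of this process is a \emph{tick} of $e$ with score $\phi(w_e,x)$. The ticks are listed by increasing score, and each decrements the counter of its edge. The step ends when a counter reaches zero, and it returns that edge and the score $\theta$ of the last tick. If all multiplicities and counters are $1$, this is {\tt RNM}.

\begin{lemma}\label{lem:queue}
A pool can be maintained in time $\bO(\log n)$ per insertion or deletion so that a step takes expected time $\bO(\log^2n+\Ex[Y]\log n)$, where $Y$ is the number of listed ticks.
\end{lemma}

\begin{proof}
Keep the pool in a balanced search tree ordered by weight, with subtree sums of the multiplicities. Regard $e$ as $K_e$ \emph{slots}, each with a process of rate $1$. Let $v_1\le\dots\le v_M$ be the weights of the slots, where $M\le n^3$. We can find the edge owning a given slot in time $\bO(\log n)$.

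Group the slots into the $\bO(\log n)$ blocks $B_r=\{2^r,\dots,\min(2^{r+1}-1,M)\}$. The points of a block form a process of rate $|B_r|$, each with a uniformly random slot. We generate them one at a time, in increasing order. A point $x$ of $B_r$ has the \emph{bound} $\phi(v_{2^r},x)$, which is at most its score.

A second search tree holds the next point of each block, keyed by its bound, and the \emph{inspected} points, keyed by their scores. Repeatedly remove the smallest key. If that point has been inspected, list it. This is correct because every other unlisted point has a score at least as large. Otherwise inspect it: draw its slot, reinsert it with its score, and generate the next point of its block. A step lists at most $\Gamma m$ ticks, so we keep only the $\Gamma m$ smallest inspected points, and each operation costs $\bO(\log n)$.

Every inspected point has bound at most $\theta$. The value $\theta$ is a stopping time both when points and their slots are revealed in order of score and when they are revealed in order of bound. By optional stopping for Poisson processes, used twice, and Fact~\ref{fact:cond}, the expected number of inspected points is at most
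\[
\Ex\sum_r|B_r|\,H(v_{2^r},\theta)\;\le\;2\,\Ex\sum_{j=1}^MH(v_j,\theta)\;=\;2\,\Ex[Y].\qedhere
\]
\end{proof}

\subsection{Simulating In-place Mechanisms: The Full Algorithm}

Set
\[
h_i=2\kappa^2a_i,\qquad K_i=\max\bigl\{1,\lfloor\Gamma/(8h_i)\rfloor\bigr\}.
\]
Then $K_i\le n$, and $K_i=1$ unless the layer is deep. For $e\in E_i$, let $\Pi_e$ be a Poisson process of rate $K_i$, and let $N_e\ge1$ be geometric with success probability $1/K_i$, all independent. Define $X_e$ as the $N_e$-th point of $\Pi_e$. By Poisson thinning, $X_e\sim\Exp(1)$. In this subsection we call $e$
\begin{itemize}
\item \emph{awake} if $N_e\le\Gamma$;
\item \emph{early} if $N_e>\Gamma$ and $\Pi_e$ has more than $\Gamma$ points in $(0,h_i]$;
\item \emph{asleep} otherwise.
\end{itemize}
An asleep edge lies in a deep layer and has $X_e>h_i$. An edge can be early only if $K_i\ge2$, and then $K_ih_i\le\Gamma/8$. Hence
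\begin{equation}\label{eq:classes}
\Pr[e\text{ awake}]\le\frac\Gamma{K_i}\le16h_i,\qquad
\Pr[e\text{ early}]\le\frac{(\Gamma/8)^\Gamma}{\Gamma!}\le\exp(-\Gamma).
\end{equation}
Conditioning on the classes and on the values $N_e$ leaves the processes $\Pi_e$ of the awake edges unchanged. This is what lets us use the queue.

\paragraph{The Algorithm}
\begin{enumerate}
\item Find the awake and the early edges by geometric jumps. For each awake edge, draw $N_e$ conditioned on $N_e\le\Gamma$ and set $c_e=N_e$. If some edge is early, or the awake edges do not connect $V$, go to 5.
\item Run the greedy algorithm on the awake edges. Make each selection by one step of Lemma~\ref{lem:queue} with multiplicities $K_i$. Counters carry over between steps, and unlisted points are discarded.
\item For each deep layer and each $f\in C_i$, compute $\hat\Lambda_f$ with $\Lambda_f\le\hat\Lambda_f\le2\Lambda_f$.
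\item If all these estimates satisfy $\hat\Lambda_f\le h_i/\kappa$, return the tree from 2.
\item Draw all clocks conditioned on the classes, the drawn values $N_e$ and the listed ticks. Return the tree of the clocked run on $G$.
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:sample} for \Kru{} and \Prim]
\textbf{Distribution.} We couple the algorithm with the clocks and show that it always returns the tree of the clocked run on $G$. Lemma~\ref{lem:clock} then gives the claim.

Consider the clocked run on the awake subgraph. Before a step, put $c_e=N_e-|\Pi_e\cap(0,\Lambda_e]|$, and let $\Pi'_e$ be the part of $\Pi_e$ beyond $\Lambda_e$, shifted to the origin. The residual $X_e-\Lambda_e$ is the $c_e$-th point of $\Pi'_e$. So the step of Lemma~\ref{lem:queue}, applied to the processes $\Pi'_e$, returns $(e_t,\theta_t)$. By \eqref{eq:inv} it lists exactly the points of $\Pi'_e$ in $(0,H(w_e,\theta_t)]$, so it updates the counters correctly. By the strong Markov property at $\theta_t$, the new shifted processes are independent Poisson processes of the same rates, given all ticks listed so far. Drawing them afresh therefore leaves the distribution of the listed ticks unchanged. We may thus assume that item 2 computes the clocked run on the awake subgraph.

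Suppose that the test in item 4 succeeds. An asleep edge $e\in E_i$ lies in $C_i$ or has an $\ell$-detour in $C_i$. By Lemma~\ref{lem:detour}, its exposure to the computed transcript satisfies $\Lambda_e\le h_i<X_e$. Hence, for every $t\in I_e$,
\[
X_e-\sum_{t'\in I_e,\ t'<t}H(w_e,\theta_{t'})>H(w_e,\theta_t).
\]
If the clocked run on $G$ agrees with this transcript before step $t$, then by \eqref{eq:inv} every asleep pool edge scores above $\theta_t$. As no edge is early, the runs agree in step $t$ too. By induction they coincide. In item 5 we return the clocked run on $G$ by construction.

\textbf{Probability of Item 5.} Suppose that the clocks are good and no edge is early. Consider the clocked run on $G$. By Lemmas~\ref{lem:clock} and~\ref{lem:detour}, every edge of a deep layer $E_i$ has $\Lambda_e\le\kappa a_i<h_i$. A selected edge has $\Lambda_e=X_e$, so no asleep edge is selected. Therefore the awake edges connect $V$, and deleting the others does not change the run. The test succeeds because $\hat\Lambda_f\le2\kappa a_i=h_i/\kappa$. By Lemma~\ref{lem:good} and \eqref{eq:classes}, a valid layering leads to item 5 with probability $\bO(n^{-3})$.

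\textbf{Running Time.} The class probabilities take time $\bO(\Gamma)$ per layer to compute. By \eqref{eq:classes}, $\bO(\kappa^2Z\log n)$ edges are awake in expectation. Each enters and leaves the pool at most once. For \Kru{} we find the edges that leave by scanning the smaller of the two merged components, so an edge is scanned $\bO(\log n)$ times. Each awake edge has at most $\Gamma$ listed ticks in the whole run. By Lemma~\ref{lem:queue}, items 1 and 2 take expected time $\bO(\kappa^2Z\log^3n)$.

For item 3 we first need $I_f$. For \Prim{} it is determined by the steps at which the endpoints of $f$ were reached. For \Kru{} it runs from step $1$ to the latest step on the tree path between them, which we find in time $\bO(\log n)$. For each dyadic interval of steps, sort its values $\theta_t$ in decreasing order. Split $I_f$ into $\bO(\log n)$ dyadic intervals. On each of them the sorted terms $H(w_f,\theta_t)$ are nonincreasing, so Fact~\ref{fact:cond} gives a factor-$2$ overestimate of their sum from $\bO(\log n)$ terms. Item 3 thus costs $\bO(Z\log^2n)$.

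In item 5, compute the exposure of each awake edge directly, taking $\Lambda_e=0$ if item 2 was skipped. Its clock is $\Lambda_e$ plus the sum of $c_e$ independent $\Exp(K_i)$ variables. For any other edge, draw $N_e$ conditioned on $N_e>\Gamma$. Draw the number of points in $(0,h_i]$ conditioned on the class, place them uniformly, and continue the process up to its $N_e$-th point. This takes expected time $\bO(n)$ per edge, and the clocked run takes $\bO(nm)$. So item 5 costs $\bO(n^3)$ in expectation whenever it is reached.
\end{proof}

\section{Efficiently Finding a Layering}

\paragraph{Splitting Trees}
Fix a routine from Lemma~\ref{lem:skel}, with size bound $s\ge n$, and an integer $A\ge2$. Let $D=\lceil\log_An\rceil$. A \emph{splitting tree} is a complete $A$-ary tree of height $D$, whose nodes are created when first used. Each edge of $G$ receives a uniformly random \emph{address} in $\{1,\dots,A\}^D$ when it is inserted.

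All edges start at the root. A node $x$ of depth less than $D$ keeps an $\ell$-skeleton of the set $F_x$ of edges that reach it. It passes every other edge to the child named by the next digit of that edge's address. A leaf keeps everything that reaches it. The \emph{depth} of an edge is the depth of the node that keeps it.

We use $R=2\lceil3\log_2n\rceil+1$ splitting trees with independent addresses. Layer $E_i$ consists of the edges whose median depth is $i$, and its rate is $p_i=A^{1-i}>1/n$. We store each layer in an array, together with a skeleton $C_i$ obtained by the same routine.

\begin{lemma}\label{lem:split}
This layering always has cost $\bO(ADs)$. If the graph is independent of the addresses, it is valid with probability at least $1-n^{-3}$.
\end{lemma}

\begin{proof}
For $i<D$, each tree has at most $2A^is$ edges of depth at most $i$. An edge of $E_i$ is among these in more than half of the trees, so $|E_i|\le4A^is$. Also $|E_D|\le n^2\le A^Ds$. Each layer therefore contributes at most $4As+s$ to the cost.

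The deep layers are those with $i\ge2$. Suppose that $e$ has depth at least $i$ in some tree. Then a node of depth $i-1$ passed it on. So $e$ has an $\ell$-detour among the edges whose addresses agree with its own in the first $i-1$ digits. Given the address of $e$, every other edge has this property independently with probability $p_i$. If $e$ is not $p_i$-covered, such a detour exists with probability less than $1/16$, independently in each tree. It exists in more than half of the trees with probability at most $2^R16^{-R/2}\le n^{-6}$. Take a union bound over $e$ and $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat a weight change as a deletion followed by an insertion. We answer each query by Proposition~\ref{prop:sample}, with new randomness.

\textbf{Distribution.} The sampler is exact for every layering. So each answer has the required distribution, even conditioned on the past and on all addresses. It follows that the sequence of updates, queries and answers is independent of the addresses. Lemma~\ref{lem:split} therefore applies at every query, and invalid layerings add $\bO(1)$ to the expected query time.

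\textbf{Running Time, Part 1.} Use minimum spanning forests and $A=2$. Then $Z=\bO(n\log n)$, which gives both query times. When an edge is inserted into $F_x$, at most one edge is newly passed on: the new edge, or the forest edge that it replaces. When an edge is deleted from $F_x$, at most one edge ceases to be passed on: the deleted edge, or its replacement in the forest. An update at $x$ thus causes at most one update at one child. Over all trees there are $\bO(RD)=\bO(\log^2n)$ forest updates and changes of depth. Each change of depth moves at most one edge between layers, which takes two updates to the forests $C_i$. The total amortized time is $\bO(\log^6n)$.

\textbf{Running Time, Part 2.} Use Lemma~\ref{lem:skel}(b) and $A=2$. Each edge reaches $\bO(RD)$ nodes, so preprocessing takes expected time $\bO(m\log^3n)$. Here $Z=\bO(n\log^2n)$ and $\kappa=\bO(\log n)$.

\textbf{Running Time, Part 3.} Use Lemma~\ref{lem:skel}(c). Let $2\le\sigma=n^{o(1)}$ bound its amortized time, and also the amortized number of updates that a node passes on for each one it receives. Choose $\log_2A=\lceil\sqrt{\log_2n\cdot\log_2\sigma}\,\rceil$. Then both $A$ and $\sigma^D$ are $n^{o(1)}$. So the amortized update time is $n^{o(1)}$, while $Z=n^{1+o(1)}$ and $\kappa=n^{o(1)}$.
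\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dp}]
Sample \One{} with $\phi(w,x)=w+\lambda^{-1}\ln x$ and $\lambda=\sqrt{\rho/(2n)}/\Delta_\infty$. For this law \One{} equals \Kru, which is the equivalence behind \cite{prwz}. Indeed $H(w,\theta)=\exp(\lambda(\theta-w))$. In step $t$ of the clocked run of \Kru, the score of a pool edge is therefore $\lambda^{-1}\ln\bigl(X_e\exp(\lambda w_e)-\sum_{t'<t}\exp(\lambda\theta_{t'})\bigr)$. These scores are ordered like the values $\phi(w_e,X_e)$.

\textbf{Privacy.} A step of \Kru{} selects $e$ with probability proportional to $\exp(-\lambda w_e)$. It is $2\lambda\Delta_\infty$-differentially private and hence $(\rho/n)$-zCDP. Composition gives $\rho$-zCDP \cite{bs16}.

\textbf{Utility.} With probability at least $1-1/n$, every selected edge is within $4\ln(n)/\lambda$ of the lightest edge in its pool. By the exchange property of forests, the pool in step $t$ contains one of the $t$ lightest edges of an MST. The error is thus at most $4n\ln(n)/\lambda$.
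\end{proof}

\paragraph{Implicit Graphs}
For an additive biclique, a valid layering can be written down directly.

\begin{proof}[Proof of Theorem~\ref{thm:implicit}]
Let $\ell=\max\{3,\lceil2\log_2n\rceil\}$. In each biclique, sort $P$ by increasing $\alpha$ and $Q$ by increasing $\beta$. The edges then form a matrix whose weights are nondecreasing along rows and columns. For all $b,c\ge0$, make one layer from the entries with row in $[2^b,2^{b+1})$ and column in $[2^c,2^{c+1})$, if there are any. Give it the rate $p=8/k$, where $k=2^{\min(b,c)}$. Its first row and first column form a $3$-skeleton. The layer contributes $\bO(2^{\max(b,c)})$ to the cost. Summing over layers and bicliques gives $Z=\bO(L\log n)$.

To check validity, take an edge $e$ of a deep layer. Consider the $k\times k$ submatrix of the biclique whose last entry is $e$. It is a copy of $K_{k,k}$ with no edge heavier than $e$. Sample its edges with probability $p$. Let $q$ be the probability that the other sampled edges do not join the endpoints of a given edge by a path of length at most $\ell$. By symmetry, $q$ is the same for all $k^2$ edges. The sampled edges with no such path contain no cycle of length at most $\ell$, so by Fact~\ref{fact:girth} there are at most $4k$ of them. Hence $k^2pq\le4k$, so $q\le1/2$ and $e$ is $p$-covered.

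Proposition~\ref{prop:sample} now gives the time bound. The decompositions for the two examples are in Appendix~\ref{apx:bicliques}.
\end{proof}

\section{Conclusion and Open Problems}

Once the weights have been organized, the time to draw a private spanning tree is governed by the size of the tree. This holds for one-time noise and for noise renewed in each step, and the output distribution does not change.

We do not know whether \Prim{} admits polylogarithmic update time together with query time $n\log^{\bO(1)}n$. It is also open whether \One{} can be sampled in $\bO(n)$ expected time after preprocessing, even for one fixed noise law.

\appendix
\section{Appendix}

\subsection{Dynamic Skeletons with Short Detours}\label{apx:skel}

We prove Lemma~\ref{lem:skel}(c). Keeping one spanner per weight class would make the size depend on the range of the weights. Instead we run a greedy spanner with a congestion cap, in the spirit of \cite{kmz}, in order of weight.

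We use the following result of Kyng, Meierhans and Probst Gutenberg \cite{kmp}. For some $\gamma=n^{o(1)}$, a deterministic structure, initialized in time $n^{1+o(1)}$, maintains an unweighted graph with $\bO(n)$ edges under insertions and deletions in time $n^{o(1)}$ each. Given two vertices, it returns in time $n^{o(1)}$ an estimate between their distance and $\gamma$ times their distance. It can also report a path no longer than the estimate, in time $n^{o(1)}$ per edge.

Put $\ell_0=\lceil2\gamma\log_2n\rceil$, $\log_2B=\lceil\sqrt{\log_2n\cdot\log_2\ell_0}\,\rceil$ and $c=4B\ell_0$. The numbers $\ell_0$, $B$ and $c$ are all $n^{o(1)}$.

\paragraph{One Reduction}
Scan an edge set $F$ by increasing weight. Store in the structure the graph $U$ of kept edges that lie on fewer than $c$ recorded detours. If the estimate for the endpoints of $e$ is at most $\ell_0$, record a path as the detour of $e$, and remove from $U$ the edges whose load has reached $c$. Otherwise keep $e$ and insert it into $U$.

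At the time of an insertion, the endpoints are at distance more than $2\log_2n$ in $U$. Removed edges never return, so $U$ has no cycle of length at most $2\log_2n$. By Fact~\ref{fact:girth}, $|U|\le2n$. At most $|F|\ell_0/c$ edges are ever removed from $U$. So the reduction keeps at most $2n+|F|/(4B)$ edges, and it takes time $(n+|F|)n^{o(1)}$.

\paragraph{The Chain}
Let $b_i=n^2/B^i$, and let $r$ be the first index with $b_r<8Bn$. We maintain sets $F=F_0\supseteq F_1\supseteq\dots\supseteq F_r$ with $|F_i|\le b_i$. Each edge of $F_{i-1}\setminus F_i$ has a recorded $\ell_0$-detour in $F_i$, and each edge of $F_i$ lies on at most $c$ of these detours. Substituting detours into each other shows that $F_r$ is an $\ell_0^{\,r}$-skeleton of $F$. It has fewer than $8Bn$ edges, and $\ell_0^{\,r}=n^{o(1)}$ because $r\le\log n/\log B$.

An inserted edge is added to all sets. A deleted edge is removed from all sets. For each $i$, the at most $c$ edges of $F_{i-1}\setminus F_i$ whose detours used it are then added to $F_i,\dots,F_r$. An update thus adds at most $rc+1$ edges to any set.

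If some $|F_i|$ now exceeds $b_i$, take the least such $i$ and recompute $F_i,\dots,F_r$ by successive reductions from $F_{i-1}$. This takes time $b_{i-1}n^{o(1)}$. Since $b_j\ge8n$ for $1\le j\le r$, it leaves $|F_j|\le2n+b_j/4\le b_j/2$ for all $j\ge i$. Hence at least $b_i/(2rc+2)$ updates precede each rebuild triggered at level $i$. Summing over the levels, the amortized update time is $\bO(r^2cB)\,n^{o(1)}=n^{o(1)}$. \qed

\subsection{Two Decompositions into Additive Bicliques}\label{apx:bicliques}

\paragraph{Distances in $\ell_1$}
Suppose that in each coordinate one of $P,Q$ lies weakly above the other. Then $\|u-v\|_1=\langle\xi,u\rangle-\langle\xi,v\rangle$ on $P\times Q$ for a fixed sign vector $\xi$, so the biclique is additive. The usual range-tree recursion splits all pairs into such bicliques.

Halve the points by their first coordinate and recurse within both halves. The pairs across the halves form a biclique in which the first coordinate is settled. Given a biclique $(P,Q)$ whose first $j-1$ coordinates are settled, halve $P\cup Q$ by coordinate $j$. This settles coordinate $j$ in the two bicliques that cross the split. Repeat with coordinate $j$ on the two that do not. Each coordinate multiplies the total size by $\bO(\log n)$, so $L=\bO(n\log^dn)$. The construction time is within a logarithmic factor of this.

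\paragraph{A Default Weight}
Number the vertices. Each of the $m'$ exceptional edges is a biclique of size $2$. For a vertex $u$, the vertices $v>u$ joined to it with the default weight form a union of intervals. There are at most $n+m'$ such intervals overall. Split each into $\bO(\log n)$ dyadic intervals. For each dyadic interval $Q$, let $P$ be the set of vertices that use it. The biclique $(P,Q)$ has constant weight, and the total size is $L=\bO((n+m')\log n)$.

\end{document}
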